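# Sparse Graphs with Clique-Bounded Densities and Their Limits via Simplicial Graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse graph can be normalized by raising the height of its graphon, by stretching its domain, or by doing both. We determine all limits of the resulting subgraph densities under one growth condition: the limiting density of $F$ is at most a product over the cliques of $F$ of constants depending only on the clique size. Under this condition, a graph parameter is a limit if and only if it is multiplicative and reflection positive, if and only if it is the density function of a *simplicial graphon*. This is a graphon over a $\sigma$-finite measure space, with star and dust parts, together with weights on simplices of every dimension. Its densities on all simplicial complexes are determined by the limit.

In the setting of Bollobás and Riordan, where the limiting densities are at most $C^{e(F)}$, the limits correspond bijectively to the laws of dissociated exchangeable random simplicial complexes. This gives a corrected form of their conjecture that such limits are bounded graphons, which Sah, Sawhney, Tidor, and Zhao disproved. Under the same exponential bound, cut convergence to a bounded graphon with bounded degrees is equivalent to convergence of the triangle-free densities to those of that graphon. An example shows that these results fail if the densities are merely assumed to be finite.

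## 1. Introduction

Lovász and Szegedy (2006) showed that the limits of subgraph densities of dense graphs are exactly the densities of graphons, and they characterized these limits by multiplicativity and reflection positivity. For sparse graphs the densities must first be normalized. If every vertex of $G$ is given an interval of length $1/a$ and every edge is given height $1/\rho$, then the density of a graph $F$ becomes

$$t_{a,\rho}(F,G)=\frac{\hom(F,G)}{a^{v(F)}\rho^{e(F)}}. \tag{1}$$

The *rescaled* theory of Bollobás and Riordan (2009) and Borgs, Chayes, Cohn, and Zhao (2019) takes $a=v(G)$ and lets $\rho$ be the edge density. The *stretched* theory of Borgs, Chayes, Cohn, and Holden (2018) takes $\rho=1$ and $a=\sqrt{2e(G)}$, which leads to graphons over $\sigma$-finite spaces. The latter authors also proposed combining the two normalizations. Both theories describe limits in the cut metric, and in both of them metric convergence differs from *left convergence*, the convergence of the numbers (1). This paper asks what the left limits are.

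For rescaled graphs, Bollobás and Riordan (2009, Conjecture 3.3) conjectured that every left limit $f$ satisfying $f(F)\le C^{e(F)}$ is the density function of a bounded graphon. Sah, Sawhney, Tidor, and Zhao (2021) disproved this. They constructed a sequence with limit $f(F)=e^{-\triangle(F)}$, where $\triangle(F)$ is the number of triangles in $F$.

We prove that, under the hypothesis of the conjecture, the left limits are exactly the functions

$$f(F)=C^{e(F)}\,\mathbb P(\text{every clique of }F\text{ is a face of }\Sigma), \tag{2}$$

where $\Sigma$ is a dissociated exchangeable random simplicial complex on $\mathbb N$. The law of $\Sigma$ is determined by $f$ and $C$. Thus these limits of *sparse graphs* are the same objects as limits of *dense simplicial complexes*. The conjecture describes the case in which every clique of the $1$-skeleton of $\Sigma$ is filled in. The counterexample is the case in which the $1$-skeleton is complete and each triangle is filled in with probability $1/e$.

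Formula (2) is a special case of our main result, Theorem 5. That theorem allows arbitrary normalizing sequences in (1) and a weaker growth condition, and it also characterizes the limits by reflection positivity.

The formula shows exactly how the counting lemma fails under the exponential bound. The cut limit gives the correct density of every triangle-free graph and an upper bound for the density of every other graph. The deficit is controlled by the deficits of the cliques. On the other hand, cliques of every size can be deficient. For each $r\ge3$ there are sparse graphs in which all $K_r$-free graphs have their random densities while the density of $K_r$ tends to zero.

Two ideas drive the proofs. The first is that the growth condition forbids hidden correlations on sets of vertices that are not cliques. Such a correlation could be repeated in $k!$ mutually orthogonal ways among $O(k)$ twin vertices, whereas the growth condition leaves room for only exponentially many. The second is that a weight on cliques of size $r+1$ can be simulated by weights on cliques of size $r$, by placing the triangle construction of Sah et al. in the link of a smaller clique.

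Section 2 contains the definitions and results, and the proofs are in the appendices. Appendix A turns a reflection positive parameter into a family of measures. Appendix B proves the independence property away from cliques, and Appendix C deduces the representation. Appendix D constructs graphs with a given limit, Appendix E proves uniqueness, and Appendix F treats the cut metric and the rescaled case.

**Remark 1.** Several ingredients have antecedents.

- Bollobás and Riordan (2009) proved counting lemmas for certain test graphs, including sufficiently subdivided ones, and results on triangle-free test graphs in the quasirandom case. These overlap with Theorem 7.
- Families of measures indexed by test graphs were used by Towsner (2018). Kunszenti-Kovács, Lovász, and Szegedy (2024) studied such families with properties close to (S1) and (S2) below.
- Variables attached to sets of vertices, and reservoirs of auxiliary vertices, come from the theory of exchangeable arrays (Aldous, 1981; Hoover, 1979; Kallenberg, 2005; Austin, 2008) and from hypergraph limits (Elek and Szegedy, 2012). Limits of dense complexes were studied by Roddenberry and Segarra (2023).
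- Doubling vertices by the Cauchy–Schwarz inequality is standard in sparse counting (Conlon, Fox, and Zhao, 2015).
- The star and dust parts are those of a graphex (Veitch and Roy, 2015).

Frenkel (2018) studies a different normalization, by the maximum degree, which we do not consider.

## 2. Definitions and Main Results

Graphs are finite and simple unless stated otherwise. A *test graph* is a graph without isolated vertices, possibly empty. A *clique* is a nonempty set of pairwise adjacent vertices, and a *parameter* is a real isomorphism invariant of test graphs.

### 2.1 Left Limits

**Definition 2.** A parameter $f$ is a *left limit* if there are graphs $G_n$ and numbers $a_n,\rho_n>0$ such that $t_{a_n,\rho_n}(F,G_n)\to f(F)$ for every test graph $F$. It is *clique-bounded*, with constants $C_1,C_2,\ldots>0$, if

$$|f(F)|\le\prod_{K\text{ a clique of }F}C_{|K|}\qquad\text{for all }F.$$

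The bound $C^{e(F)}$ is the case in which $C_2=C$ and all other constants equal $1$.

An *extension* of a finite set $R$ of *roots* is a graph whose vertex set contains $R$, with no edge between two roots and no isolated vertex outside $R$. Extensions are considered up to isomorphisms fixing $R$. Gluing along $R$ makes them a commutative monoid $\mathcal E_R$. If $H$ is a graph with vertex set $R$, then $H\cup E$ denotes $E$ with the edges of $H$ added.

**Definition 3.** A parameter $f$ is *multiplicative* if $f(\emptyset)=1$ and $f(F\sqcup F')=f(F)f(F')$. It is *reflection positive* if the matrix $\big(f(H\cup E_iE_j)\big)_{i,j}$ is positive semidefinite for every test graph $H$ and all $E_1,\dots,E_m\in\mathcal E_{V(H)}$.

### 2.2 Simplicial Graphons

**Definition 4.** A *simplicial graphon* $\mathcal W$ consists of the following data:

- a $\sigma$-finite standard Borel measure space $(S,\mu)$;
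- for each $r\ge2$, a bounded Borel function $W_r\ge0$ of features $x_1,\dots,x_r\in S$ and numbers $\xi_J\in[0,1]$, indexed by the sets $J\subseteq[r]$ with $|J|\geq 2$, that is invariant under permutations of $[r]$;
- a Borel *star function* $s\colon S\to[0,\infty)$ and a *dust constant* $d\ge0$.

Its *skeleton* is the graphon $W(x,y)=\int_0^1W_2(x,y,\xi)\,d\xi$. We require the *degree function*

$$D(x)=s(x)+\int_S W(x,y)\,d\mu(y)$$

to be bounded and integrable. We call $\mathcal W$ *pure* if $s=0$ and $d=0$.

Let $L$ be a finite simplicial complex without isolated vertices. Its density $t(L,\mathcal W)$ is defined to be multiplicative over components. A single edge has density $\|W\|_1+2\|s\|_1+d$. If $L$ is connected and has at least three vertices, let $L^\circ$ be its *core*, obtained by deleting the leaves, and let $\ell(v)$ be the number of leaves adjacent to $v$. Then

$$t(L,\mathcal W)=\int\prod_{v\in V(L^\circ)}D(x_v)^{\ell(v)}\prod_{K\in L^\circ,\ |K|\ge2}W_{|K|}\big((x_v)_{v\in K},(\xi_J)_{J\subseteq K}\big)\,d\xi\,d\mu^{V(L^\circ)}. \tag{3}$$

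Here one variable $\xi_J$ is attached to each face with at least two vertices. If $\mathcal W$ is pure, leaves need no special treatment, and $t(L,\mathcal W)$ is the integral of the product of the weights of all faces of $L$ with at least two vertices.

For a test graph $F$, we define $t(F,\mathcal W)$ to be the density of the complex of cliques of $F$. If $\mathcal W$ is pure and $W_r\equiv1$ for all $r\ge3$, this is the usual homomorphism density $t(F,W)$.

### 2.3 Characterization and Uniqueness

**Theorem 5.** *Let $f$ be a clique-bounded parameter with constants $(C_r)$. Then the following are equivalent:*

1. *$f$ is a left limit.*
2. *$f$ is multiplicative and reflection positive.*
3. *$f=t(\cdot,\mathcal W)$ for a simplicial graphon $\mathcal W$.*

*In (3), one can take $W_r\le C_r$ for all $r\ge2$. Moreover, $t(\cdot,\mathcal W)$ is clique-bounded for every simplicial graphon $\mathcal W$.*

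The implication from reflection positivity to a simplicial graphon is the main step, and it occupies Appendices A to C. The remaining assertions are proved in Appendix D.

A graph sequence only tests complexes in which every clique is a face. Nevertheless, the limit determines the densities of all complexes.

**Theorem 6.** *Let $\mathcal W$ and $\mathcal W'$ be simplicial graphons, and let $r\ge2$. If they give the same density to every $K_{r+1}$-free test graph, then they give the same density to every finite complex without isolated vertices whose faces have at most $r$ vertices.*

The proof, in Appendix E, combines edge subdivision with the spectral theorem.

### 2.4 Metric Convergence

For an integrable symmetric kernel $U$ on $\mathbb R_+^2$, let $\|U\|_\square=\sup_{A,B}|\int_{A\times B}U|$. The cut distance $\delta_\square(U,U')$ is the infimum of $\|U^\phi-U'\|_\square$ over measure-preserving isomorphisms $\phi$ of $\mathbb R_+$. Every graphon over a $\sigma$-finite space has an equivalent representative on $\mathbb R_+$. See Borgs, Chayes, Cohn, and Holden (2018) for both facts.

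**Theorem 7.** *Let $U_n$ be the graphon on $\mathbb R_+$ obtained from a graph $G_n$ using intervals of length $1/a_n$ and edges of height $1/\rho_n$. Suppose that, for some $C$,*

$$\limsup_{n\to\infty}t(F,U_n)\le C^{e(F)}\quad\text{for every triangle-free test graph }F. \tag{4}$$

*Let $W\ge0$ be a bounded integrable graphon on $\mathbb R_+$ with bounded degree function. Then $\delta_\square(U_n,W)\to0$ if and only if $t(F,U_n)\to t(F,W)$ for every triangle-free test graph $F$.*

This is proved in Appendix F.

### 2.5 Rescaled Graphs

We consider random simplicial complexes with vertex set $\mathbb N$. Such a complex is *exchangeable* if its law is invariant under finite permutations of $\mathbb N$. It is *dissociated* if its restrictions to disjoint vertex sets are independent.

**Theorem 8.** *Fix $C>0$.*

1. *Suppose $a_n=v(G_n)$ and $t_{a_n,\rho_n}(F,G_n)\to f(F)\le C^{e(F)}$ for every test graph $F$. Then (2) holds for a dissociated exchangeable complex $\Sigma$, which is unique in law. Furthermore, the rescaled graphons converge in the cut metric to a graphon $W\le C$ on a probability space, and $W/C$ generates the $1$-skeleton of $\Sigma$.*
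2. *Conversely, let $\Sigma$ be a dissociated exchangeable complex, and let $\rho_n\to0$ with $\rho_n=n^{-o(1)}$. Then there are graphs $G_n$ on $n$ vertices such that $t_{n,\rho_n}(\cdot,G_n)$ converges to the parameter (2).*

**Corollary 9.** *In the setting of Theorem 8(1), every test graph $F$ satisfies*

$$0\le t(F,W)-f(F)\le\sum_K C^{e(F)-e(K)}\big(t(K,W)-f(K)\big),$$

*where $K$ ranges over the maximal cliques of $F$ with at least three vertices. If $f(K_2)=f(C_4)=f(K_r)=1$, where $C_4$ is the $4$-cycle, then $f(F)=1$ for every $K_{r+1}$-free $F$. On the other hand, for each $r\ge3$ there is such a limit $f$ that equals $1$ on all $K_r$-free test graphs and $0$ on all others.*

Both results are proved in Appendix F. Some growth condition is necessary, as the next example shows. We do not characterize the left limits that are not clique-bounded.

**Example 10.** On $\{\pm1\}^2$ with the uniform measure, let $u(x,y)=x_1y_2+x_2y_1$. Graphs with a leaf have density $0$ in $u$, as does the triangle, while the $4$-cycle has density $2$. Hence

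$$t(F,1+\varepsilon u)=1+2\varepsilon^4q(F)+O(\varepsilon^5),$$

where $q(F)$ is the number of $4$-cycles in $F$. Taking the $n$th tensor power with $\varepsilon=n^{-1/4}$, and sampling as in Appendix D, shows that $f(F)=e^{2q(F)}$ is a left limit of rescaled graphs.

The density of the $2j$-cycle in a kernel is the sum of the $2j$th powers of its eigenvalues. If this sum is $1$ for all $j\ge3$, then it is also $1$ for $j=2$. Thus no kernel, bounded or not, agrees with $f$ even on the triangle-free graphs. The sampled graphs can also be chosen to converge to the constant $1$ in the cut metric, because the densities of the edge and the $6$-cycle in the tensor powers both tend to $1$.

## Appendix A. Systems of Measures

In Appendices A to C, the notation $J\subseteq H$ means that $J$ is an induced subgraph of $H$. We identify induced subgraphs with their vertex sets. Graphs may have isolated vertices, and functions are bounded and measurable unless stated otherwise.

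**Definition 11.** A *system* assigns to each graph $H$ a nonempty standard Borel space $\Omega_H$ with a finite measure $\nu_H$. It assigns to each induced embedding $J\to H$ a Borel restriction map $\Omega_H\to\Omega_J$, compatibly with identities and composition. A function on $\Omega_J$ is called a *function on $J$*, and is also regarded as a function on $H$. We impose two conditions.

**(S1)** The measure $\nu_\emptyset$ is a probability measure, and the image of $\nu_H$ in $\Omega_J$ is at most $\nu_J$.

By (S1), each function $g$ on $H$ determines a function $I^H_Jg$ on $J$ such that $\int hg\,d\nu_H=\int h\,I^H_Jg\,d\nu_J$ for all $h$ on $J$. We say that $I^H_J$ *integrates out* the vertices of $H\setminus J$. It is a contraction in $L^1$ and in $L^\infty$.

**(S2)** Suppose $H=H_1\cup H_2$ and $H_0=H_1\cap H_2$, with no edges between $H_1\setminus H_0$ and $H_2\setminus H_0$. Then $I^H_{H_2}g=I^{H_1}_{H_0}g$ for every $g$ on $H_1$.

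In particular, mutually nonadjacent sets of vertices can be integrated out separately. If $g_i$ is a function on $H_i$, then $I^H_{H_0}(g_1g_2)=I^{H_1}_{H_0}g_1\cdot I^{H_2}_{H_0}g_2$.

For a nonempty set $T\subseteq V(H)$, let $\mathcal O^H_T$ be the $\sigma$-algebra generated by the functions on the graphs $H-y$ with $y\in T$. Measurability is understood modulo null sets. A system is *saturated* if it also satisfies the following condition.

**(S3)** If $w\notin T$ has no neighbor in $T$, then $I^H_{H-w}$ maps $\mathcal O^H_T$-measurable functions to $\mathcal O^{H-w}_T$-measurable functions.

Now let $f$ be multiplicative and reflection positive, with $|f|\le1$. Let $X_R$ be the compact space of monoid homomorphisms $\chi\colon\mathcal E_R\to[-1,1]$. Adding isolated roots induces restriction maps $X_R\to X_{R'}$ for $R'\subseteq R$. The *monomials* $\chi\mapsto\chi(E)$ span a dense subalgebra of $C(X_R)$.

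A bounded positive definite function on a commutative monoid is the moment function of a unique measure on this space of homomorphisms (Berg, Christensen, and Ressel, 1984, Theorem 4.2.8). Thus each test graph $H$ has a measure $\sigma_H$ on $X_{V(H)}$ with

$$\int\chi(E)\,d\sigma_H=f(H\cup E).$$

For an arbitrary graph $H$, let $H^+$ be $H$ with a new pendant edge at every vertex. Let $\nu_H$ be the image of $\sigma_{H^+}$ in $X_{V(H)}$, so that

$$\int\chi(E)\,d\nu_H=f(H^+\cup E).$$

Finally, let $D_v$ be the monomial given by one pendant edge at $v$. It is a function on the single vertex $v$.

**Lemma 12.** *The spaces $\Omega_H=X_{V(H)}$ and measures $\nu_H$ form a system, and $\nu_\emptyset$ is a point mass. We have $0\le D_v\le1$ almost everywhere for $\nu_H$ and $\sigma_H$. If $H$ is a test graph, then $\nu_H=(\prod_vD_v)\,\sigma_H$, and $D_v>0$ holds $\sigma_H$-almost everywhere whenever $v$ has at least two neighbors.*

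**Proof.** Let $J\subseteq H$ be test graphs, and write $H=J\cup E$ with $E\in\mathcal E_{V(J)}$. Comparing moments shows that, for each $E'\in\mathcal E_{V(H)}$,

$$\text{the image of }\chi(E')\,\sigma_H\text{ in }X_{V(J)}\text{ is }\chi(E\cup E')\,\sigma_J. \tag{5}$$

The same holds for arbitrary graphs $J\subseteq H$, with $\nu$ in place of $\sigma$, if $E$ is defined by $H^+=J^+\cup E$. Taking $E'$ trivial gives the inequality in (S1).

In (S2), the inclusions $H_0\subseteq H_1$ and $H_2\subseteq H$ give the same $E$, apart from isolated roots. So (S2) holds for monomials, and hence for all functions by $L^1$ continuity. Multiplicativity says that $f\in X_\emptyset$, so $\nu_\emptyset=\delta_f$.

By (5), the signed measure $D_v\sigma_H$ is the image of a positive measure. Hence $D_v\ge0$ almost everywhere for $\sigma_H$, and therefore also for $\nu_H$. The identity $\nu_H=(\prod_v D_v)\sigma_H$ follows by comparing moments.

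For the last assertion, (5) reduces us to the cases in which $H$ is a path with three vertices centered at $v$, or a triangle. In the first case the image of $\sigma_H$ on an edge is $D_v\sigma_{K_2}$, which gives no mass to $\{D_v=0\}$. In the second case it is $\kappa\,\sigma_{K_2}$, where $\kappa$ is the monomial given by a common neighbor of the two roots. Now $\kappa^2\sigma_{K_2}$ is the image of $\sigma_{K_{1,1,2}}$, and in that graph $v$ has two nonadjacent neighbors. By the first case, $\kappa=0$ almost everywhere on $\{D_v=0\}$. ∎

The next lemma enlarges a system to a saturated one. We attach to every set of vertices an infinite supply of random common neighbors. Dummy vertices ensure that such neighbors always exist.

**Lemma 13.** *For every system $\nu$ there is a saturated system $\hat\nu$ with the following properties. The restriction to a single vertex records whether that vertex is live or a dummy. Points of $\hat\Omega_H$ at which all vertices are live map to $\Omega_H$, compatibly with restriction. If functions on $\Omega_H$ are pulled back by this map and extended by zero, then*

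$$\hat I^H_Jg=2^{-|H\setminus J|}I^H_Jg. \tag{6}$$

**Proof.** First replace $\Omega_H$ by $\bigsqcup_{A\subseteq H}\Omega_A$, with measure $2^{-v(H)}\sum_{A\subseteq H}\nu_A$. The set $A$ consists of the live vertices. Conditions (S1) and (S2) follow by summing over $A$, and (6) holds. In this new system, if $N+w$ denotes a graph $N$ with a new vertex joined to all of $N$, then

$$m_N:=I^{N+w}_N1\in[1/2,1].$$

From now on, $\nu$ and $I$ refer to this system. It remains to saturate it without changing $I$ on existing functions.

*The hull.* Define a countable graph $\widehat H$ recursively. Start with $H$. For every finite set $N$ of vertices already constructed and every $i\in\mathbb N$, add a vertex named $(N,i)$ and join it to the vertices of $N$, which are called its *parents*. Induced embeddings of graphs extend to induced embeddings of hulls. If $H_1,H_2\subseteq H$, then $\widehat H_1\cap\widehat H_2$ is the hull of $H_1\cap H_2$.

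Call a finite set $P\subseteq\widehat H$ *closed* if it contains $H$ and the parents of all its members. Put

$$q_P=\prod_{(N,i)\in P\setminus H}m_N^{-1}.$$

One passes from a closed set to a larger one by adding vertices one at a time, each adjacent only to its parents. By (S2), the measures $q_P\nu_P$ are therefore consistent. Let $(\hat\Omega_H,\hat\nu_H)$ be their projective limit. Functions depending on a single closed set are dense in $L^1(\hat\nu_H)$.

*Verification of (S1).* If $J\subseteq H$ and $P$ is closed in $\widehat J$, then $P\cup H$ is closed in $\widehat H$ and has the same weight $q_P$. Apply (S1) to $P\subseteq P\cup H$.

*Verification of (S2).* Let $g$ depend on a closed set $P_1\subseteq\widehat H_1$, and put $P_0=P_1\cap\widehat H_0$. Let $P_2\supseteq P_0$ be closed in $\widehat H_2$. Then $P_1\cap P_2=P_0$. There are no edges between $P_1\setminus P_0$ and $P_2\setminus P_0$, because each of $P_1,P_2$ contains the parents of its members. Also $q_{P_1\cup P_2}=q_{P_2}q_{P_1}/q_{P_0}$. Testing against functions on $P_2$ and using (S2) for $\nu$ gives

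$$\hat I^H_{H_2}g=I^{P_1}_{P_0}\big(g\,q_{P_1}/q_{P_0}\big). \tag{7}$$

The right side depends only on $H_0\subseteq H_1$, which proves (S2). Taking $P_1=H_1$ shows that $\hat I$ agrees with $I$ on existing functions.

*Verification of (S3).* It suffices to treat $h=\prod_{y\in T}h_y$, where $h_y$ depends on a closed subset of $\widehat{H-y}$. Choose a closed set $P\subseteq\widehat H$ containing all these subsets. Put $P_0=P\cap\widehat{H-w}$, and let $N$ be the neighborhood of $w$ in $H$.

For all large $i$, the vertex $(N,i)$ lies outside $P_0$. Substituting $(N,i)$ for $w$ in the names of vertices then gives an induced embedding $\phi_i\colon P\to\widehat{H-w}$ that fixes $P_0$. The sets $\phi_i(P\setminus P_0)$ are disjoint and mutually nonadjacent.

Let $h^{(i)}$ be $h$ evaluated on $\phi_i(P)$. By (S2) and (7), under $\hat\nu_{H-w}$ these functions are conditionally uncorrelated given the restriction to $P_0$, with conditional mean $m_N^{-1}\hat I^H_{H-w}h$. Their averages, multiplied by $m_N$, therefore converge in $L^2$ to $\hat I^H_{H-w}h$.

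Since $N\cap T=\emptyset$, both $m_N$ and $h_y^{(i)}$ depend only on $\widehat{H-w-y}$. Hence the limit is $\mathcal O_T^{H-w}$-measurable. ∎

## Appendix B. Independence Away from Cliques

Fix a saturated system. For $T\subseteq V(H)$, call a function $g$ on $H$ *$T$-uniform in $H$* if

$$\int g\prod_{y\in T}h_y\,d\nu_H=0$$

for all functions $h_y$ on $H-y$. For $T=\emptyset$ this means $\int g\,d\nu_H=0$. Otherwise it means that $g$ is orthogonal to $\mathcal O_T^H$.

Call a nonempty graph $J$ *inert* if every function that is $V(J)$-uniform in $J$ remains $V(J)$-uniform in every graph $H\supseteq J$. Suppose $J$ is inert, $k$ is a function on $J$, and $\bar k$ is its conditional expectation given $\mathcal O_J^J$ under $\nu_J$. Then

$$\int hk\,d\nu_H=\int h\bar k\,d\nu_H\qquad\text{for every }\mathcal O^H_J\text{-measurable }h. \tag{8}$$

Our goal is to show that every graph that is not complete is inert.

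A *twin* of a vertex $x$ is a new vertex $x'$ that has the same neighbors as $x$ and is not adjacent to $x$. Let $H^x$ be $H$ with a twin of $x$ added. For $g$ on $H$, let $\Delta_xg=gg'$, where $g'$ is $g$ evaluated on the copy $H^x-x$ of $H$. Doubling operations at different vertices commute.

**Lemma 14.** *Let $x\in T\subseteq V(H)$, and let $g$ be a function on $H$.*

1. *If $\Delta_xg$ is $(T-x)$-uniform in $H^x$, then $g$ is $T$-uniform in $H$.*
2. *The converse holds if every induced subgraph of $H^x$ that contains $x$ and $x'$ and omits a vertex of $T\cap N(x)$ is inert.*

**Proof.** For (1), integrate out $x$ and use the Cauchy–Schwarz inequality and (S2):

$$\Big|\int g\prod_{y\in T}h_y\,d\nu_H\Big|^2\le\|h_x\|_\infty^2\int\Delta_xg\prod_{y\in T-x}\Delta_xh_y\,d\nu_{H^x}=0.$$

For (2), it is enough to show that $g$ is $T$-uniform in $H^x$, because $g'$ is a function on $H^x-x$. Put $T_1=T\cap N(x)$ and $T_0=T\setminus T_1$, and note that $x\in T_0$.

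Let $\Lambda$ be the family of subsets of $V(H^x)$ that omit a vertex of $T_0$, or omit both $x'$ and a vertex of $T_1$. The vertex $x'$ has no neighbor in $T_0$. By (S3), integrating it out sends a product of functions on members of $\Lambda$ to an $\mathcal O_T^H$-measurable function. So $g$ is orthogonal to the $\sigma$-algebra generated by the functions on members of $\Lambda$.

We now enlarge $\Lambda$ to the family of all sets omitting a vertex of $T$, adding one set at a time in order of increasing size. Each set $J$ to be added contains $T_0\cup\{x'\}$ and omits a vertex of $T_1$. It is therefore inert.

Let $h$ be measurable with respect to the current family, and let $k$ be a function on $J$. No set in the current family contains $J$, and $g$ does not involve $x'\in J$. Thus $gh$ is $\mathcal O_J^{H^x}$-measurable, and (8) gives $\int ghk=\int gh\bar k$. This is zero, because all proper subsets of $J$ are already in the family. So orthogonality persists at each step. ∎

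The next lemma contains the comparison between factorial and exponential growth.

**Lemma 15.** *Let $u,v$ be nonadjacent vertices of $J\subseteq H$, and let $g$ be $\{u,v\}$-uniform in $J$. Then $\Delta_u\Delta_vg$ has integral zero on the graph obtained from $H$ by doubling $u$ and $v$.*

**Proof.** Assume $|g|\le1$, and put $\psi=\Delta_u\Delta_vg$. Let $c$ be the function on $H-u-v$ obtained by integrating $u,u',v,v'$ out of $\psi$ in the doubled graph. We will show that $c=0$ almost everywhere.

Fix an even integer $k$. Form $J_k\subseteq H_k$ from $J\subseteq H$ by replacing $u$ with twins $u_1,u_1',\dots,u_k,u_k'$, and $v$ with twins $v_1,v_1',\dots,v_k,v_k'$. For a permutation $\pi$ of $[k]$, put

$$\Psi_\pi=\prod_{i=1}^k\psi\big(u_i,u_i',v_{\pi(i)},v'_{\pi(i)}\big),$$

where the vertices of $J-u-v$ are suppressed from the notation. By (S2),

$$\int\Psi_\pi\,d\nu_{H_k}=\int c^k\,d\nu_{H-u-v}.$$

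The functions $\Psi_\pi$ are orthogonal in $L^2(\nu_{J_k})$. Indeed, suppose $\pi(i)\ne\pi'(i)$. Then $\Psi_\pi\Psi_{\pi'}$ is the product of $g(u_i,v_{\pi(i)})$ and factors that each omit $u_i$ or $v_{\pi(i)}$. All the other twins are nonadjacent to these two vertices, so we can integrate them out using (S3). Uniformity of $g$ then gives zero.

Using (S1), we obtain

$$k!\int c^k\,d\nu_{H-u-v}\le\Big\|\sum_\pi\Psi_\pi\Big\|_{L^1(\nu_{H_k})}\le\Big\|\sum_\pi\Psi_\pi\Big\|_{L^2(\nu_{J_k})}\le\sqrt{k!}.$$

Thus $\|c\|_k\le(k!)^{-1/(2k)}$, and letting $k\to\infty$ shows that $c=0$. ∎

**Proposition 16.** *Every graph that is not complete is inert.*

**Proof.** Fix a graph $B$ with vertices $1,\dots,b$. Let $B(n_1,\dots,n_b)$ be its blow-up, in which vertex $i$ is replaced by a class of $n_i\ge0$ twins. We prove that every blow-up that is not complete is inert; this includes $B$ itself if $B$ is not complete. We use induction on $(n_1,\dots,n_b)$, comparing vectors at the last coordinate where they differ. This is a well-ordering.

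Let $J=B(n_1,\dots,n_b)$ be not complete, and let $g$ be $V(J)$-uniform in $J$. Double the vertices of $J$ one at a time, starting with class $1$, then class $2$, and so on. At each step let $T$ be the set of original vertices not yet doubled.

We check that Lemma 14(2) applies when a vertex $x$ of class $i$ is doubled. The set $T\cap N(x)$ lies in classes $j>i$, which still have their original sizes. An induced subgraph that omits a vertex of this set is therefore a blow-up of $B$ that precedes $J$ in our order. If it contains $x$ and $x'$, it is not complete, so it is inert by induction.

It follows that the function $\Delta g$ obtained by doubling all vertices of $J$ has integral zero on the fully doubled graph.

Choose nonadjacent vertices $u,v\in J$, and let $g_1$ be the result of doubling all the other vertices of $J$. Since $\Delta g=\Delta_u\Delta_vg_1$, two applications of Lemma 14(1) show that $g_1$ is $\{u,v\}$-uniform.

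Now let $H\supseteq J$. By Lemma 15, the function $\Delta g$ also has integral zero on the graph obtained from $H$ by doubling the vertices of $J$. Repeated application of Lemma 14(1) shows that $g$ is $V(J)$-uniform in $H$. ∎

## Appendix C. Factorization over Cliques

For a family $\Lambda$ of subsets of $V(H)$ that is closed under taking subsets, put $\Omega_\Lambda=\prod_{J\in\Lambda}\Omega_J$. Let $\partial J$ denote the family of proper subsets of $J$.

Given kernels $Q_J$ from $\Omega_{\partial J}$ to $\Omega_J$, let $\lambda_\Lambda$ be the measure on $\Omega_\Lambda$ obtained by composing the kernels $Q_J$ for $J\in\Lambda$. They may be composed in any order in which each set follows its proper subsets.

**Proposition 17.** *In a saturated system there are kernels $Q_J$, one for each graph $J$ and compatible with isomorphisms, with the following properties. Each $Q_J$ has mass at most $1$, and has mass exactly $1$ if $J$ is not complete. For every $H$, the image of $\nu_H$ under $\omega\mapsto(\omega|_J)_{J\subseteq H}$ is $\lambda_{2^{V(H)}}$.*

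**Proof.** Put $Q_\emptyset=\nu_\emptyset$. If $J$ is not complete, let $Q_J$ be the conditional distribution under $\nu_J$ given the restrictions to proper subsets. The kernels for complete graphs are defined below. All the measures involved are invariant under automorphisms, so averaging makes the kernels compatible with isomorphisms.

We prove the formula by induction, first on the clique number of $H$ and then on $v(H)$.

*Suppose $H$ has nonadjacent vertices $u,v$.* The formula for $H-u$ shows that $I^{H-u}_{H-u-v}$ is integration against the kernels $Q_J$ with $v\in J\subseteq H-u$. By (S2), this operator equals $I^H_{H-v}$ on functions on $H-u$. Combining this with the formula for $H-v$ gives the required joint law for all sets $J$ that do not contain both $u$ and $v$.

Add the remaining sets in order of increasing size. Each is inert by Proposition 16. By (8), the conditional law of $\omega|_J$ given all earlier restrictions is $Q_J$, as required.

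*Suppose $H=K$ is complete with $r\ge1$ vertices.* We will show that

$$\text{the image of }\nu_K\text{ in }\Omega_{\partial K}\text{ is at most }\lambda_{\partial K}. \tag{9}$$

Given (9), we define $Q_K$ to be the density of this image with respect to $\lambda_{\partial K}$, multiplied by the conditional distribution under $\nu_K$ given the proper restrictions. This completes the induction.

Call a function $g_J\ge0$ on $\Omega_{\partial J}\times\Omega_J$ *admissible* if its integral against $Q_J$ is everywhere at most $1$. We first claim that admissible functions satisfy

$$\int\prod_{J\in\partial K}g_J\,d\nu_K\le1. \tag{10}$$

On the blow-up $K(n_1,\dots,n_r)$, form the product of the $g_J$ over all copies of all $J\in\partial K$, where a copy of $J$ uses one vertex from each class belonging to $J$. Let $Z(n_1,\dots,n_r)$ be the integral of this product.

If some $n_i=0$, then the clique number is less than $r$ and the formula is known. Integrating out the sets in order of decreasing size gives $Z\le1$.

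Now fix all coordinates except $n_i$. By (S2), we have $Z(n_i=t)=\int AB^t$ for nonnegative functions $A,B$ on the graph with class $i$ removed. Hölder's inequality gives

$$Z(n_i=1)^t\le Z(n_i=t)\,Z(n_i=0)^{t-1}\le Z(n_i=t).$$

Apply this in every coordinate. If $M\ge1$ bounds all the $g_J$, then

$$Z(1,\dots,1)^{t^r}\le Z(t,\dots,t)\le M^{(t+1)^r-t^r},$$

since the exponent on the right counts the factors and all our measures have mass at most $1$. Letting $t\to\infty$ proves (10).

Next we claim that, for every $\Lambda\subseteq\partial K$ closed under subsets, every $h\ge0$ on $\Omega_\Lambda$, and all admissible $g_J$,

$$\int h\prod_{J\in\partial K\setminus\Lambda}g_J\,d\nu_K\le\int h\,d\lambda_\Lambda. \tag{11}$$

For the empty family this is (10). Suppose it holds for $\Lambda$, and let $J$ be a minimal member of $\partial K\setminus\Lambda$. For $k\ge0$ on $\Omega_J$ and $\varepsilon>0$, the function $k/(Q_Jk+\varepsilon)$ is admissible. Apply (11) with this function as $g_J$ and with $h(Q_Jk+\varepsilon)$ in place of $h$.

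Letting $\varepsilon\to0$ gives (11) for $\Lambda\cup\{J\}$ and the function $hk$. An inequality between finite measures that holds on rectangles holds on all measurable sets, so the claim follows by induction. The case $\Lambda=\partial K$ is (9). ∎

**Proof of Theorem 5, (2) ⇒ (3).** Put $c(F)=\prod_KC_{|K|}$, where the product is over the cliques of $F$. Every clique of $H\cup E_iE_j$ lies in $H\cup E_i$ or in $H\cup E_j$. Hence

$$c(H\cup E_iE_j)=c(H\cup E_i)\,c(H\cup E_j)/c(H).$$

Thus $f/c$ is again multiplicative and reflection positive. We can multiply the densities of a simplicial graphon by $c$ by multiplying $\mu$, $W_r$, $s$, and $d$ by $C_1$, $C_r$, $C_1C_2$, and $C_1^2C_2$, respectively. It therefore suffices to treat the case $|f|\le1$ and to obtain $W_r\le1$.

Let $\nu$ be the system of Lemma 12. Apply Proposition 17 to its saturation $\hat\nu$. The kernels of sets that are not complete have mass $1$, and no clique contains such a set. We can therefore integrate these kernels out. The joint law of the restrictions to cliques and to $\emptyset$ is given by the corresponding kernels alone.

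*Construction of the weights.* Fix $\alpha\in\hat\Omega_\emptyset$. Let $S$ be the set of pairs $(\omega,z)\in\hat\Omega_{K_1}\times[0,1]$ such that $\omega$ is live and $D(\omega)>0$. Here $D$ is the monomial $D_v$ of Lemma 12. Put

$$d\mu=2D(\omega)^{-1}Q_{K_1}(\alpha,d\omega)\,dz.$$

This measure is $\sigma$-finite and atomless. Fix a Borel linear order on $S$.

For $r\ge2$, write $Q_{K_r}(\eta,\cdot)$ as its mass $p_r(\eta)\le1$ times the law of $\theta_r(\eta,\xi)$, where $\theta_r$ is Borel and $\xi$ is uniform on $[0,1]$. Given distinct features $x_1,\dots,x_r$ and variables $(\xi_J)$, put $\omega_\emptyset=\alpha$, let $\omega_{\{i\}}$ be the first coordinate of $x_i$, and define recursively

$$\omega_J=\theta_{|J|}(\omega_{\partial J},\xi_J).$$

Here $J$ is identified with $K_{|J|}$ through the order of its features. Set $W_r=p_r(\omega_{\partial[r]})$, and set $W_r=0$ if two features coincide. These functions are symmetric and take values in $[0,1]$.

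Apply (6) with $J=\emptyset$, and recall that $\nu_\emptyset$ is a point mass. For almost every $\alpha$, we obtain

$$\int_{\{\text{all }D_v>0\}}\phi\big((D_v)_v\big)\,d\nu_H=\int\phi\big((D(x_v))_v\big)\prod_vD(x_v)\prod_{K}W_{|K|}\,d\xi\,d\mu^{V(H)} \tag{12}$$

for every graph $H$ and every nonnegative Borel function $\phi$. The last product is over cliques with at least two vertices. A single null set of $\alpha$ suffices, since both sides define finite measures on a cube and these are determined by countably many $\phi$. In particular, $\int D\,d\mu\le1$.

*The star and dust parts.* Apply (6) to $K_1\subseteq K_2$. For almost every $\alpha$ and $x$,

$$\int_{\{D>\varepsilon\}}W(x,y)\,d\mu(y)=I^{K_2}_{K_1}\big(\mathbf 1_{\{D_y>\varepsilon\}}/D_y\big)(x).$$

The right side is at most $D(x)$, because $\nu_{K_2}=D_xD_y\,\sigma_{K_2}$ and $\sigma_{K_2}$ has marginal $\nu_{K_1}$. Fix an $\alpha$ for which (12) holds and for which this identity holds for all rational $\varepsilon>0$. After deleting a null subset of $S$, we have

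$$s(x):=D(x)-\int W(x,y)\,d\mu(y)\ge0.$$

Put $d=\sigma_{K_2}(D_x=D_y=0)$. By (12),

$$\sigma_{K_2}(D_x>0)=\int D\,d\mu\qquad\text{and}\qquad\sigma_{K_2}(D_x>0,\ D_y>0)=\|W\|_1.$$

Inclusion–exclusion gives $f(K_2)=\|W\|_1+2\|s\|_1+d$. We have thus defined a simplicial graphon $\mathcal W$ with degree function $D$ and the correct edge density.

*The other densities.* Let $F$ be connected with at least three vertices, and let $\tau$ be the image of $\sigma_F$ on its core $F^\circ$. Comparing moments gives

$$\Big(\prod_{v\in F^\circ}D_v\Big)\tau=\Big(\prod_{v\in F^\circ}D_v^{\ell(v)}\Big)\nu_{F^\circ}.$$

By Lemma 12, all the $D_v$ are positive $\tau$-almost everywhere. Since $f(F)$ is the total mass of $\tau$,

$$f(F)=\int_{\{\text{all }D_v>0\}}\prod_{v\in F^\circ}D_v^{\ell(v)-1}\,d\nu_{F^\circ}.$$

By (12), this equals $t(F,\mathcal W)$. Multiplicativity completes the proof. ∎

## Appendix D. Graphs with a Prescribed Limit

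For $r\ge2$, let $\mathcal P_r$ be the set of density functions of pure simplicial graphons over probability spaces that satisfy $W_j\equiv1$ for all $j>r$. Thus $\mathcal P_2$ consists of the density functions of bounded nonnegative graphons. We take closures with respect to pointwise convergence on test graphs.

**Proposition 18.** *For every $r\ge2$, we have $\mathcal P_{r+1}\subseteq\overline{\mathcal P_r}$. Consequently, the density function of every pure simplicial graphon over a probability space lies in $\overline{\mathcal P_2}$.*

**Proof.** We first reduce to finitely many features. Given a simplicial graphon with density function in $\mathcal P_{r+1}$, sample independent features $x_1,\dots,x_N$ and independent variables $(\xi_J)_{J\subseteq[N]}$. For $M\subseteq[N]$ with $2\le|M|\le r+1$, let $w_M$ be $1/N$ plus the value of $W_{|M|}$ on $M$.

Define a simplicial graphon over $[N]$, with the uniform measure, by giving weight $w_M$ to a tuple of distinct features forming the set $M$. Give weight $1$ to all other tuples. Its densities converge in $L^2$ to the original ones as $N\to\infty$, since terms indexed by disjoint vertex sets are independent. It therefore suffices to approximate one such finite model. We call its features *types*.

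For each $M\subseteq[N]$ with $|M|=r+1$, fix a subset $R_M\subset M$ of size $r-2$. We remove the weight $w_M$ and simulate it as follows.

Attach to every clique $J$ of size $r-1$ independent uniform signs $\epsilon_J^{M,j}$, for all such $M$ and for $1\le j\le n$. These signs can be read from $\xi_J$. When $r=2$, we make them part of the vertex feature.

Consider a clique of size $r$ whose types are distinct and form a set between $R_M$ and $M$. Let $J$ and $J'$ be its two subsets of size $r-1$ that contain all its vertices with types in $R_M$. Multiply its weight by

$$\prod_{j=1}^n\big(1+\beta_M\,\epsilon^{M,j}_J\epsilon^{M,j}_{J'}\big),\qquad\text{where }\beta_M^3=\frac{\log w_M}{n}.$$

For large $n$ these factors are positive. The result is a simplicial graphon with density function in $\mathcal P_r$.

Fix a test graph $F$ and an assignment of types to its vertices. For each $M$, the pairs $\{J,J'\}$ above are the edges of an auxiliary simple graph. The triangles of this graph correspond bijectively to the cliques of $F$ of size $r+1$ whose set of types is $M$. Let $k_M$ be the number of these cliques.

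For a fixed $j$, averaging over the signs leaves only the subgraphs of the auxiliary graph in which all degrees are even. The average is therefore

$$1+k_M\beta_M^3+O_F(\beta_M^4).$$

Its $n$th power tends to $w_M^{k_M}$. Signs belonging to different $M$ are independent, so we recover exactly the weights that were removed. This proves the inclusion.

The last assertion follows because $t(F,\mathcal W)$ involves only the functions $W_j$ with $j\le v(F)$. ∎

**Proof of Theorem 5, remaining assertions.** For (1) ⇒ (2), each parameter (1) is multiplicative. It is also reflection positive. Indeed, after fixing a homomorphism from $H$, the normalized number of ways to extend it to $E_iE_j$ is the product of the numbers for $E_i$ and $E_j$. Both properties pass to limits.

Next we show that $t(\cdot,\mathcal W)$ is clique-bounded. For connected $F$ with at least three vertices, choose a spanning tree. Bound the weights of all cliques other than its edges by their suprema. Integrating out the tree from its leaves leaves a factor of at most $\|D\|_1\|D\|_\infty^{v(F)-2}$. We may therefore take

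$$C_1=\max\big(1,\|D\|_\infty,t(K_2,\mathcal W)\big)\qquad\text{and}\qquad C_r=\max(1,\|W_r\|_\infty)\quad(r\ge2).$$

The same argument shows that (3) is finite for every complex.

It remains to prove (3) ⇒ (1). By a diagonal argument, the set of left limits is closed.

First let $V\ge0$ be a bounded graphon over a probability space, and let $\rho_n\to0$ with $\rho_n=n^{-o(1)}$. Sample $n$ independent features, and join pairs independently with probabilities $\rho_nV(x_i,x_j)$. For the resulting graph, $t_{n,\rho_n}(F,G_n)$ has mean $t(F,V)+O(n^{-1}\rho_n^{-e(F)})$ and variance $O(n^{-1}\rho_n^{-2e(F)})$. The error terms come from maps, or pairs of maps, with a repeated vertex.

Diagonalizing and using Proposition 18, we conclude the following. Every pure simplicial graphon over a probability space is a left limit of graphs on $n$ vertices, with $a_n=n$ and the prescribed $\rho_n$. Changing $a_n$ by a constant factor handles every space of finite positive measure.

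For general $\mathcal W$, restricting $S$ to increasing sets of finite measure changes the densities by amounts tending to zero, by monotone convergence. So assume $\mu(S)<\infty$.

To remove the star and dust parts, we use a device of Borgs, Chayes, Cohn, and Lovász (2018, Remark 2.3). Add a point $*$ of large mass $m$. Put $W_2(x,*)=s(x)/m$ and $W_2(*,*)=d/m^2$, and let all higher weights involving $*$ vanish. The resulting pure simplicial graphon has the same edge density and the same degree function on $S$. The degree of $*$ is $O(1/m)$.

In (3), the terms with no core vertex at $*$ give $t(F,\mathcal W)$. If a core vertex $v$ is at $*$, use a spanning tree containing all the edges at $v$. There are at least two of these edges, so the contribution is $O(m\cdot m^{-2})$. Letting $m\to\infty$ completes the proof. ∎

## Appendix E. Uniqueness

For graphons, the use of subdivisions and spectral arguments to prove uniqueness goes back to Borgs, Chayes, and Lovász (2010). Here we subdivide an edge together with all the faces containing it.

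Let $xy$ be an edge of a complex $L$, neither of whose endpoints is a leaf. Its *link* $\Lambda$ consists of the sets $J$ disjoint from $\{x,y\}$ such that $J\cup\{x,y\}\in L$. In particular, $\emptyset\in\Lambda$.

For $k\ge1$, define $L_k$ by replacing $xy$ with a path $x=y_0,y_1,\dots,y_k=y$. Each face $J\cup\{x,y\}$ is replaced by the faces $J\cup\{y_{i-1},y_i\}$ and their subsets. Thus $L_1=L$. This operation preserves the dimension and the leaves.

**Lemma 19.** *If $t(L_k,\mathcal W)=t(L_k,\mathcal W')$ for all $k\ge2$, then $t(L,\mathcal W)=t(L,\mathcal W')$.*

**Proof.** We may assume $L$ is connected. In (3), let $\zeta$ denote all variables belonging to faces of the core that avoid $x$ and $y$. Let $\pi$ be their measure, multiplied by the weights and leaf factors of those faces.

For a further vertex $v$, let $p$ denote its feature together with the variables $\xi_{J\cup\{v\}}$ for nonempty $J\in\Lambda$. Let $\mu_\zeta$ be the measure of $p$, multiplied by the weights of these faces $J\cup\{v\}$.

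For two such vertices $v,v'$, multiply the weights of the faces $J\cup\{v,v'\}$ over all $J\in\Lambda$, and integrate out the variables of these faces. This defines a symmetric kernel $T_\zeta(p,p')$, bounded by a constant times $W(x_v,x_{v'})$. Since $D$ is bounded, the Schur test shows that $T_\zeta$ is a self-adjoint operator on $L^2(\mu_\zeta)$, with norm at most a constant $M$ independent of $\zeta$.

Let $A_\zeta(p)$ be the leaf factor at $x$ times the integral of the weights of the remaining core faces containing $x$. These are the faces $J\cup\{x\}$ with $y\notin J$ and $J\notin\Lambda$. Define $B_\zeta$ in the same way for $y$. Then

$$t(L_k,\mathcal W)=\int\langle A_\zeta,T_\zeta^kB_\zeta\rangle\,d\pi(\zeta)\qquad(k\ge1).$$

The function $A_\zeta$ is uniformly bounded. The integral $\iint A_\zeta\,d\mu_\zeta\,d\pi$ is an integral of the form (3) over $L^\circ-y$. It is finite by the spanning tree bound, since every component of $L^\circ-y$ has an edge or a leaf factor. Hence $\int\|A_\zeta\|_2^2\,d\pi<\infty$, and likewise for $B_\zeta$.

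Choose $M$ to work for both $\mathcal W$ and $\mathcal W'$. Choose polynomials $\sum_{k\ge2}c_{n,k}z^k$ converging uniformly to $z$ on $[-M,M]$. By the spectral theorem,

$$t(L,\mathcal W)=\lim_{n\to\infty}\sum_{k\ge2}c_{n,k}\,t(L_k,\mathcal W),$$

and the same holds for $\mathcal W'$. ∎

**Proof of Theorem 6.** Fix a complex $L^0$ whose faces have at most $r$ vertices, and consider all complexes obtained from it by repeated subdivision. Assign a *carrier* to each vertex. An original vertex $v$ has carrier $\{v\}$. Vertices introduced on an edge have as carrier the union of the carriers of its endpoints. By induction, the union of the carriers of the vertices of any face is a face of $L^0$.

Call an edge *bad* if neither endpoint is a leaf and the carriers of its endpoints are incomparable. Its *rank* is the larger of the two carrier sizes. Let $b_j$ be the number of bad edges of rank $j$.

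Subdividing a bad edge of rank $j$, with any $k\ge2$, removes that edge. Every new edge has an endpoint whose carrier has size greater than $j$. So the vector $(b_1,\dots,b_r)$ decreases lexicographically. By Lemma 19 and induction, it suffices to prove equality of densities for subdivisions $L$ with no bad edge.

We claim that in such an $L$ every clique is a face. A clique with at least three vertices contains no leaf, so its carriers are nested. They therefore lie in a single face $K$ of $L^0$. The vertices whose carriers lie in $K$ induce a repeated edge subdivision of the simplex $K$.

It remains to observe that edge subdivision preserves the property that all cliques are faces. A clique containing a new vertex lies in some $J\cup\{y_{i-1},y_i\}$ for which $J\cup\{x,y\}$ was a clique, and hence $J\in\Lambda$. A clique containing no new vertex is an old clique that does not contain both $x$ and $y$. This proves the claim.

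Thus $L$ is the complex of cliques of a $K_{r+1}$-free test graph, and the hypothesis applies. ∎

## Appendix F. Metric Convergence and Rescaled Graphs

We begin with a counting lemma. Its proof uses a finite version of the argument in Lemma 15.

**Lemma 20.** *Let $U_n$ and $W$ be nonnegative graphons over a probability space, each of them bounded. Suppose that $\|U_n-W\|_\square\to0$ and that (4) holds. Then $t(F,U_n)\to t(F,W)$ for every triangle-free $F$.*

**Proof.** We suppress $n$ and put $u=U_n-W$ and $V=U_n+W$. Expanding the product over edges shows that there is a constant $B$ such that $\limsup_n t(F,V)\le B^{e(F)}$ for every triangle-free $F$. Let

$$\Gamma(x,x')=\int u(x,y)u(x',y)\,dy.$$

Then $\int\Gamma^{2k}=t(K_{2,2k},u)\le B^{4k}+o(1)$. We claim that $\gamma:=\|\Gamma\|_2^2\to0$.

Uniformly over sets $A$, the function $\int_Au(x,\cdot)\,dx$ tends to zero in $L^1$ and is bounded in $L^4$. It therefore tends to zero in $L^2$, which gives $\|\Gamma\|_\square\to0$. So the norm of $\Gamma$ as an operator $L^\infty\to L^1$ tends to zero.

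Its norm as an operator $L^{4/3}\to L^4$ is at most $\|\Gamma\|_4=O(1)$. By Riesz–Thorin interpolation, its operator norm on $L^2$ tends to zero. Since $\gamma=O(1)$, the trace of the $j$th operator power of $\Gamma$ tends to zero for each $j\ge3$.

For permutations $\pi$ of $[k]$, define functions of $2k$ variables by

$$\Psi_\pi=\prod_{i=1}^k\Gamma(z_i,z'_{\pi(i)})\qquad\text{and}\qquad\Phi=\int\prod_{i=1}^ku(x,z_i)u(x,z_i')\,dx.$$

We have $\|\Psi_\pi\|_2^2=\gamma^k$. For $\pi\ne\pi'$, the inner product $\langle\Psi_\pi,\Psi_{\pi'}\rangle$ is a product of traces of even operator powers of $\Gamma$. At least one exponent is $4$ or more, so this inner product tends to zero. Moreover, $\|\Phi\|_2^2=\int\Gamma^{2k}$, and

$$\langle\Phi,\Psi_\pi\rangle=\int\Big(\int\Gamma(x,x')^2\,dx'\Big)^kdx\ge\gamma^k.$$

Applying the Cauchy–Schwarz inequality to $\Phi$ and $\sum_\pi\Psi_\pi$ gives $k!\,(\limsup_n\gamma)^k\le B^{4k}$ for every $k$. This proves the claim.

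Now expand $t(F,U_n)-t(F,W)$ as a telescoping sum. In each term one edge $xy$ carries $u$, and every other edge carries $U_n$ or $W$. Let $j$ be the degree of $x$.

Integrating the edges at $x$ over the variable $x$ gives a function $\phi$ of the variables in $N(x)$, with

$$\|\phi\|_2^2\le\|\Gamma\|_2\;t(K_{2,2j-2},V)^{1/2}\to0.$$

Integrating the other edges over the variables outside $N(x)\cup\{x\}$ gives a function $\psi$ of the same variables. The set $N(x)$ is independent, so gluing two copies of $F-x$ along it gives a simple triangle-free graph $F'$. We have $\|\psi\|_2^2\le t(F',V)=O(1)$. Thus each term $\langle\phi,\psi\rangle$ tends to zero. ∎

**Proof of Theorem 7.** Suppose $\delta_\square(U_n,W)\to0$. After rearranging, we may assume $\|U_n-W\|_\square\to0$. Given $\varepsilon>0$, choose $M$ such that $W$, and $U_n$ for all large $n$, have mass at most $\varepsilon$ outside $[0,M]^2$.

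For an edge $e$ of a triangle-free test graph $F$, let $F_e$ consist of two copies of $F$ glued along $e$. This graph is triangle-free. By the Cauchy–Schwarz inequality, restricting $U_n$ to $[0,M]^2$ changes $t(F,U_n)$ by at most

$$\sum_e\sqrt{\varepsilon\,t(F_e,U_n)}=O_F(\sqrt\varepsilon).$$

The same bound holds for $W$. Apply Lemma 20 on $[0,M]$, with the measure normalized, and then let $\varepsilon\to0$.

For the converse, we use three known results.

- Suppose that nonnegative kernels on a fixed finite interval have averages at most $C+o(1)$, uniformly over rectangles whose sides have measure at least $\delta$, for each fixed $\delta>0$. Then a subsequence converges in the cut metric to a $[0,C]$-valued graphon (Bollobás and Riordan, 2009, Section 4; see also Borgs, Chayes, Cohn, and Zhao, 2019).
- The $[0,C]$-valued integrable graphons are complete for $\delta_\square$ (Borgs, Chayes, Cohn, and Holden, 2018).
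- Two $[0,1]$-valued integrable graphons with bounded degrees and equal densities of all test graphs generate the same graphon process (Borgs, Chayes, Cohn, and Lovász, 2018, Section 6). They therefore have cut distance zero (Borgs, Chayes, Cohn, and Holden, 2018).

Assume that the triangle-free densities converge to those of $W$. Let $D_n$ be the degree function of $U_n$, and let $\eta_n$ be the image of the measure $D_n(x)\,dx$ under $D_n$. The moments of $\eta_n$ are star densities. Hence $\eta_n$ converges weakly to the corresponding measure $\eta$ for $W$, which has compact support and no atom at $0$.

Let $U_n^k$ be the restriction of $U_n$ to the set $\{D_n>1/k\}$. This set has measure $O(k)$, and

$$\limsup_{n\to\infty}\|U_n-U_n^k\|_1\le2\eta([0,1/k])\longrightarrow0\qquad(k\to\infty).$$

If $U_n$ has average $\theta$ on $A\times B$, then two applications of Hölder's inequality give

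$$t(K_{j,j},U_n)\ge(|A||B|)^j\theta^{j^2}.$$

Using (4) and letting $j\to\infty$, we see that the first result above applies to $(U_n^k)_n$ for each $k$.

Thus every subsequence has a further subsequence along which all the sequences $(U_n^k)_n$ converge. Their limits form a Cauchy sequence in $k$. By completeness, $U_n$ converges along this subsequence to a $[0,C]$-valued graphon $W'$.

After rearrangement, $D_n$ converges in $L^1$ to the degree function $D'$ of $W'$. Fatou's lemma and (4) give $\int(D')^j\le C^j$ for all $j$, so $D'$ is bounded. By the first half of the proof, $W'$ and $W$ have the same triangle-free densities. By Theorem 6 with $r=2$, applied to one-dimensional complexes, they have the same densities for all test graphs. The third result above, applied after dividing both graphons by a common constant, gives $\delta_\square(W,W')=0$. Hence the whole sequence converges to $W$. ∎

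**Proof of Theorem 8.** In part (1), Theorem 5 gives $f=t(\cdot,\mathcal W)$ with $W_2\le C$ and $W_r\le1$ for $r\ge3$. We show that $\mathcal W$ is pure and can be placed on a probability space.

Let $\eta$ be the image of $D\,d\mu$ under $D$, plus an atom of mass $\|s\|_1+d$ at $0$. Then $\int z^j\,d\eta=f(K_{1,j+1})$ for all $j\ge0$. The rescaled graphons live on $[0,1]$, so their degree functions satisfy

$$\Big(\int D_n\,p(D_n)\Big)^2\le\int D_n^2\,p(D_n)^2$$

for every polynomial $p$. In the limit we obtain $(\int p\,d\eta)^2\le\int zp(z)^2\,d\eta$. Since $\eta$ has compact support, this extends to all bounded Borel functions $p$.

Taking $p=\mathbf 1_{\{0\}}$ shows that $s=0$ almost everywhere and $d=0$. Taking $p(z)=\mathbf 1_{\{z>\varepsilon\}}/z$ shows that $\mu(D>\varepsilon)\le1$. Discard the set $\{D=0\}$, and pad $S$ to total mass $1$ with a set on which all weights vanish.

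Sample independent features for the vertices of $\mathbb N$ and independent variables $\xi_J$. Accept each pair with probability $W_2/C$, and each set of size $r\ge3$ with probability $W_r$, using independent coins. Let $\Sigma$ consist of the finite sets all of whose subsets of size at least two are accepted. This complex is exchangeable and dissociated, and

$$\mathbb P(L\subseteq\Sigma)=C^{-e(L)}\,t(L,\mathcal W), \tag{13}$$

where $e(L)$ is the number of edges of $L$. This proves (2). The $1$-skeleton of $\Sigma$ is generated by $W/C$. Since $f(F)=t(F,W)$ for triangle-free $F$, Theorem 7 gives convergence in the cut metric.

Conversely, let $\Sigma$ be dissociated and exchangeable. By the Aldous–Hoover–Kallenberg theorem (Kallenberg, 2005, Theorem 7.22 and Lemma 7.35), its face indicators can be written as

$$g_{|K|}\big((\xi_J)_{\emptyset\ne J\subseteq K}\big),$$

where the $g_r$ are symmetric Borel functions and the $\xi_J$ are independent and uniform. Take $S=[0,1]$, $W_2=Cg_2$, and $W_r=g_r$ for $r\ge3$. This gives a pure simplicial graphon satisfying (13). Part (2) now follows from the construction in Appendix D.

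Finally, by (13) and Theorem 6, the parameter $f$ determines $\mathbb P(L\subseteq\Sigma)$ for every finite complex $L$. These probabilities determine the law of $\Sigma$ by inclusion–exclusion. ∎

**Proof of Corollary 9.** The difference $t(F,W)-f(F)$ is $C^{e(F)}$ times the probability that all edges of $F$ belong to $\Sigma$ but some maximal clique of $F$ is not a face. A union bound over the maximal cliques gives the inequality.

If $f(K_2)=f(C_4)=1$, then $t(C_4,W)=t(K_2,W)^4=1$, which forces $W=1$ almost everywhere. If also $f(K_r)=1$, then almost surely every clique of size $r$ in the $1$-skeleton of $\Sigma$ is a face. This $1$-skeleton is an infinite Erdős–Rényi graph with edge probability $1/C$, so every smaller clique lies in a clique of size $r$ and is also a face. Hence $f(F)=1$ for every $K_{r+1}$-free $F$.

For the last assertion, apply Theorem 8(2) with $C=1$ to the complex of all subsets of $\mathbb N$ with fewer than $r$ elements. ∎
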